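# Local asymptotic equivalence for a model of independent non identically prepared quantum systems

Claude

*Autonomous unpublished manuscript*

**Summary:** Consider $n$ independent quantum systems of fixed dimension, the $i$th in the mixed state $\rho(i/n)$, where $\rho$ is an unknown curve of Hölder smoothness $\alpha$. For $\alpha>1/2$ we prove that this model is asymptotically equivalent to a quantum Gaussian regression on uniform neighborhoods of radius $o(n^{-1/4})$. The center of the neighborhood is assumed to have eigenvalues bounded away from zero, any two of them either equal or uniformly separated. The result fails for $\alpha\le1/2$. On the whole class of such centers we obtain a conditionally Gaussian approximation, using pilot measurements on $o(n)$ additional systems. No additional systems are needed if $\alpha>1$. A topological obstruction rules out global approximation by any Gaussian shift experiment. The main tool is a Hungarian construction in which quantum channels take the place of quantile couplings.

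*AMS subject classifications:* Primary 62B15; Secondary 62G08, 81P50

*Key words and phrases:* deficiency distance, quantum local asymptotic normality, nonparametric regression, mixed states, Hungarian construction

## 1 Introduction and main result

Since the work of Brown and Low [1] and Nussbaum [13], many nonparametric experiments have been approximated by Gaussian ones in Le Cam's distance. Grama and Nussbaum [5] treated non-Gaussian regression with a known parametric family of response laws. Jähnisch and Nussbaum [9] let the entire law of the $i$th observation be an unknown smooth function of $i/n$. The proofs in [5, 9, 13] couple likelihood processes by variants of the dyadic construction of Komlós, Major and Tusnády [11].

We study the question of [9] for a source whose *quantum state* drifts with time. One system is available at each time, and arbitrary joint measurements are allowed. There is now no likelihood process to couple, and the partial sums entering a Hungarian construction do not commute.

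For identically prepared systems of fixed dimension, Gaussian approximation in the quantum Le Cam distance is due to Guţă and Kahn [7, 10]. Lahiry and Nussbaum [12] treat states of low rank. These models are parametric. Butucea, Guţă and Nussbaum [3] proved a nonparametric local equivalence for identically prepared *pure* states, and Nussbaum and Szkoła [14] study time series that are Gaussian from the outset. We know of no earlier Gaussian approximation of this kind for a nonparametric model of independent mixed states.

A *system* consists of a classical Euclidean variable $z$ and a quantum part, either of which may be trivial. Finite direct sums of systems are also allowed. A *state* is a positive trace class valued function $\omega(z)$ of total trace one. The total trace and the trace norm $\|\cdot\|_1$ include integration over $z$. A *channel* is a completely positive trace preserving map. For experiments $E=(\omega_\theta)$ and $F=(\omega'_\theta)$ put
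$$\delta(E,F)=\inf_T\sup_\theta\|T\omega_\theta-\omega'_\theta\|_1,\qquad \Delta(E,F)=\max\{\delta(E,F),\delta(F,E)\},$$
where $T$ ranges over channels. For losses in $[0,1]$, the Bayes risks and the minimax risks of $E$ and $F$ differ by at most $\Delta(E,F)$.

Fix $d\ge2$. Write $|\cdot|$ for the Hilbert–Schmidt norm and $\mathsf H$ for the space of traceless Hermitian $d\times d$ matrices. Let $\mathcal S_\epsilon$ be the set of density matrices whose eigenvalues are at least $\epsilon$, any two of them being equal or at least $\epsilon$ apart. Every invertible density matrix belongs to some $\mathcal S_\epsilon$.

For $\sigma\in\mathcal S_\epsilon$ fix an eigenbasis $|a\rangle$ with eigenvalues $p_a$. Let $\mathsf C_\sigma$ consist of the elements of $\mathsf H$ commuting with $\sigma$, with inner product $\langle x,y\rangle_\sigma=\operatorname{tr}(\sigma^{-1}xy)$. For $v\in\mathsf H$, obtain $v^c\in\mathsf C_\sigma$ by deleting the entries $v_{ab}$ with $p_a\ne p_b$. An oscillator with annihilation operator $A$ has the displaced thermal states
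$$\tau(\zeta,q)=(1-q)\,e^{\zeta A^*-\bar\zeta A}\,q^{A^*A}\,e^{\bar\zeta A-\zeta A^*},\qquad \zeta\in\mathbb C,\quad 0\le q<1 .$$
Define
$$\Phi_\sigma(v)=N(v^c,I)\otimes\bigotimes_{p_a>p_b}\tau\Big(\frac{v_{ba}}{\sqrt{p_a-p_b}},\frac{p_b}{p_a}\Big),$$
where the normal law lives on $\mathsf C_\sigma$. For simple spectrum this is the limit model of [10]. A different choice of eigenbasis changes the family by a fixed unitary.

For $0<\alpha\le1$ and $M>0$, let $\Sigma$ be the set of curves $\rho$ of density matrices on $[0,1]$ with
$$|\rho(s)-\rho(t)|\le M|s-t|^\alpha .$$
For $1<\alpha\le2$ require instead $|\rho'|\le M$ and $|\rho'(s)-\rho'(t)|\le M|s-t|^{\alpha-1}$. Let $\Sigma_\epsilon$ consist of the curves in $\Sigma$ with values in $\mathcal S_\epsilon$. Given $\rho_0\in\Sigma_\epsilon$, consider the following experiments, indexed by all $\rho\in\Sigma$ with $\sup_s|\rho(s)-\rho_0(s)|\le\gamma$:
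$$E_n(\rho_0,\gamma):\ \bigotimes_{i=1}^n\rho(i/n),\qquad G_n(\rho_0,\gamma):\ \bigotimes_{i=1}^n\Phi_{\rho_0(i/n)}\big(\rho(i/n)-\rho_0(i/n)\big).$$

**Theorem 1.1** *Let $1/2<\alpha\le1$. There is a constant $C=C(d,\epsilon,\alpha,M)$ such that, for all $n$, all $\gamma>0$ and all $\rho_0\in\Sigma_\epsilon$,*
$$\Delta\big(E_n(\rho_0,\gamma),G_n(\rho_0,\gamma)\big)\le C\big(n^{1/2}\gamma^2+\gamma^{1-1/(2\alpha)}\big).$$
*In particular, the experiments are asymptotically equivalent if $\gamma=o(n^{-1/4})$.*

Smoother classes are covered by the case $\alpha=1$. The neighborhoods are large enough to be located by an estimator, which leads to a global statement.

Let $E_n$ be the product experiment indexed by all of $\Sigma_\epsilon$. Fix
$$\frac{2\alpha+1}{4\alpha}<\beta<1,\qquad \ell=\lceil n^{1-\beta}\rceil,\qquad m=\lfloor n/\ell\rfloor=o(n).$$
In the classical *pilot experiment* $P_n$, a fixed informationally complete measurement with finitely many outcomes is applied to one copy of each of the states $\rho(\ell/n),\dots,\rho(m\ell/n)$. Lemma 3.1 constructs from these outcomes an estimator $\hat\rho\in\Sigma_\epsilon$. In the experiment $F_n$ one receives the pilot outcomes and, conditionally on them, the Gaussian state
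$$\bigotimes_{i=1}^n\Phi_{\hat\rho(i/n)}\big(\rho(i/n)-\hat\rho(i/n)\big).$$

**Theorem 1.2** *Let the parameter space be $\Sigma_\epsilon$.*

*(a) If $1/2<\alpha\le2$, then $\Delta(P_n\otimes E_n,F_n)\to0$.*

*(b) If $1<\alpha\le2$ and $\beta=3/4$, then $\Delta(E_n,F_n)\to0$.*

In [9] the dependence on a pilot is finally removed by taking the square root of the density. The next theorem shows that this step has no quantum counterpart. By a *Gaussian shift experiment* we mean a family $\Psi(v(\rho))$ of the following kind. The state $\Psi(v)$ is a finite product of unit variance normal laws and states $\tau(\zeta,q)$. The vector $v$ collects the means and displacements, the ratios $q$ do not depend on $\rho$, and the map $\rho\mapsto v(\rho)$ is arbitrary. This is the normal form of a Gaussian family with fixed covariance [18].

**Theorem 1.3** *(a) Let $0<\alpha\le1/2$, let $\rho_0\in\Sigma_\epsilon$ be constant, and let $\gamma_n\ge n^{-1/2}$. Then*
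$$\liminf_n\Delta\big(E_n(\rho_0,\gamma_n),G_n(\rho_0,\gamma_n)\big)>0 .$$

*(b) Suppose $\mathcal S_\epsilon$ contains a state other than $I/d$. Then $\liminf_n\Delta(E_n,G_n)>0$ for every sequence $G_n$ of Gaussian shift experiments, even if the parameter is restricted to constant curves.*

**Remark 1.4** The construction also gives the rate $n^{-1/2}$ in parametric quantum local asymptotic normality, at every invertible state and with multiple eigenvalues allowed (Corollary 2.5). For comparison, the bound of [6] for two-level systems has exponent arbitrarily close to $1/4$.

**Remark 1.5** For $\gamma=n^{-\alpha/(2\alpha+1)}$ the bound of Theorem 1.1 is of order $n^{-(2\alpha-1)/(4\alpha+2)}$. Ray and Schmidt-Hieber [16] found this order for classical density estimation. We prove optimality of the smoothness threshold only, not of the rate.

**Remark 1.6** The dimension $d$ is fixed, so our model does not contain the continuous sample space of [9]. The spectral assumption excludes eigenvalue crossings of the center. We do not know whether the additional systems in Theorem 1.2 are needed for $1/2<\alpha\le1$.

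## 2 The local approximation

Constants $C$ depend only on $d$ and $\epsilon$, and on $\alpha,\beta,M$ where these occur. For $f\in\mathsf H^n$, let $\|f\|_p$ be the $\ell^p$-norm of $(|f_i|)$. Real $n\times n$ matrices act on $\mathsf H^n$ through the index $i$. We call a $d$-level system a *site* and a system carrying $\Phi_\sigma$ a *cell*. For a state $\omega$ put $\|Y\|_\omega^2=\operatorname{tr}(Y\omega Y^*)$.

**Fact 2.1** *Let $\omega=\bigotimes\omega_l$ be a finite product state. For each nonempty set $B$ of factors, let $Y_B$ be a finite sum of products $\bigotimes_{l\in B}Y_l$ with $\operatorname{tr}(Y_l\omega_l)=0$ and $\|Y_l\|_{\omega_l}<\infty$. Then*
$$\Big\|\sum_BY_B\,\omega\Big\|_1\le\Big(\sum_B\|Y_B\|_\omega^2\Big)^{1/2}.$$

Indeed, $\|Y\omega\|_1\le\|Y\|_\omega$ by the Cauchy–Schwarz inequality, and terms belonging to different sets are orthogonal.

For $\tau=\tau(\zeta,q)$ and $\tilde A=A-\zeta$, the commutation relations give
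$$\tau\tilde A^*=q\tilde A^*\tau,\qquad \tilde A\tau=q\tau\tilde A,\qquad \partial_w\tau=(1-q)\big(w\tilde A^*\tau+\bar w\,\tau\tilde A\big),\tag{2.1}$$
where $\partial_w$ differentiates in $\zeta$ along $w\in\mathbb C$. Fix an orthonormal basis $(x_\mu)$ of $\mathsf C_\sigma$, and let $\tilde z_\mu$ be the coordinates of $z-v^c$. List the centered fields $\tilde z_\mu,\tilde A_{ab},\tilde A_{ab}^*$ of a cell as $(\xi_\nu)$. The ratios $q$ lie in $[\epsilon,1-\epsilon]$, so (2.1) yields
$$\partial_w\Phi_\sigma(v)=\sum_\nu c_\nu(w)\,\xi_\nu\Phi_\sigma(v),\qquad |c_\nu(w)|\le C|w|,\qquad \|\xi_\nu\|_{\Phi_\sigma(v)}\le C,\tag{2.2}$$
for $w\in\mathsf H$, with real-linear forms $c_\nu$.

**Lemma 2.2** *Let all reference states belong to $\mathcal S_\epsilon$.*

*(i) Reversible channels can add a known vector to $v$ in $\bigotimes_i\Phi_\sigma(v_i)$, or replace $v$ by $Ov$ for a real orthogonal matrix $O$.*

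*(ii) $\big\|\bigotimes_i\Phi_{\sigma_i}(v_i)-\bigotimes_i\Phi_{\sigma_i}(v'_i)\big\|_1\le C\|v-v'\|_2$.*

*(iii) For any $\sigma,\sigma'$ there are a channel and a linear map $B$ on $\mathsf H$, with $\|B-I\|\le C|\sigma-\sigma'|$, such that the channel sends $\Phi_\sigma(v)$ to $\Phi_{\sigma'}(Bv)$ for all $v$.*

**Proof:** For (i), transform the classical variables linearly and use displacements and beam splitters on the oscillators. Beam splitters preserve a product of equal thermal states [18]. For (ii), integrate (2.2) along the segment from $v$ to $v'$ and apply Fact 2.1.

For (iii), put $h=|\sigma-\sigma'|$. If $h$ exceeds a small constant, prepare $\Phi_{\sigma'}(0)$ and take $B=0$. Otherwise the ordered eigenvalues differ by at most $h$, the multiplicities agree, and the spectral projections differ by $O(h)$. Hence a unitary $U=I+O(h)$ carries the eigenspaces of $\sigma$ to those of $\sigma'$. We may use the transported eigenbasis for $\sigma'$.

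On the classical variable apply $z\mapsto UzU^*$, followed by a linear map $I+O(h)$ which corrects the covariance. Corresponding oscillators have thermal occupation numbers $N=p_b/(p_a-p_b)$ and $N'$ in $[\epsilon,1/\epsilon]$, with $N'-N=O(h)$. A beam splitter of transmissivity $t$, with a thermal ancilla of occupation $N_0$, changes $(\zeta,N)$ to $(\sqrt t\,\zeta,\ tN+(1-t)N_0)$. Take $N_0=0$ if $N'\le N$, and $N_0=N'+1$ otherwise. Then $N'$ is attained with $1-t=O(h)$. The combined action on $v$ is $I+O(h)$. □

Now fix $\sigma_1,\dots,\sigma_n\in\mathcal S_\epsilon$. Call $e\in\mathbb R^n$ *adapted* if $\sigma_i$ is constant on the support of $e$. Let $e_1,\dots,e_D$ be adapted orthonormal vectors, with corresponding reference states $\sigma^{(k)}$. Let $\Pi$ be the projection onto their span, and put
$$\kappa^2=\max_i\Pi_{ii},\qquad \hat f_k=\sum_ie_k(i)f_i,\qquad \omega(u,v)=\bigotimes_{i=1}^n(\sigma_i+u_i)\otimes\bigotimes_{k=1}^D\Phi_{\sigma^{(k)}}(v_k).$$
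The following lemma replaces the quantile coupling. It moves the component $\Pi f$ of the signal into Gaussian cells and leaves the rest in the sites. It is proved in Section 4.1.

**Lemma 2.3** *For every $\eta>0$ there is a channel $T$ such that, whenever $\|f\|_\infty\le\epsilon/2$ and $\|f-\Pi f\|_\infty\le\epsilon/2$, both*
$$\|T\omega(f,0)-\omega(f-\Pi f,\hat f)\|_1\qquad\text{and}\qquad\|T\omega(f-\Pi f,-\hat f)-\omega(f,0)\|_1$$
*are at most*
$$\eta+C\big(\kappa\|f\|_2+\|f\|_4^2+\|f-\Pi f\|_4^2\big).$$

The error depends only on the signal still present in the sites. We therefore remove the large coarse components first, while $\kappa$ is small.

**Theorem 2.4** *Let $\mathbb R^n=V_0\oplus V_1\oplus\cdots$ be a finite orthogonal decomposition in which each $V_j$ has an adapted orthonormal basis. Let $\Pi_j$ project onto $V_j$, and put*
$$\kappa_j^2=\max_i(\Pi_j)_{ii},\qquad r_j=\sum_{l\ge j}\Pi_lf .$$
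*Suppose $\|r_j\|_\infty\le\epsilon/2$ for all $j$ and all $f$ in a set $\Theta\subset\mathsf H^n$. Then the experiments $\bigotimes_i(\sigma_i+f_i)$ and $\bigotimes_i\Phi_{\sigma_i}(f_i)$, $f\in\Theta$, satisfy*
$$\Delta\le C\sup_{f\in\Theta}\sum_j\big(\kappa_j\|r_j\|_2+\|r_j\|_4^2\big).$$

**Proof:** Apply Lemma 2.3 to $V_0,V_1,\dots$ in turn, each time adjoining fresh cells with zero mean. Stage $j$ replaces the signal $r_j$ in the sites by $r_{j+1}$ and leaves earlier cells untouched. Channels contract the trace norm, so the errors add.

At the end, up to these errors, the sites are in the state $\bigotimes\sigma_i$ and the cells carry the coefficients of $f$ in an adapted orthonormal basis of $\mathbb R^n$. Discard the sites, and apply Lemma 2.2(i) to each set of indices with a common reference state. This gives $\bigotimes\Phi_{\sigma_i}(f_i)$.

For the converse, pass to the negatives of the coefficients by Lemma 2.2(i) and adjoin $\bigotimes\sigma_i$. Run the stages in reverse order, using the second estimate of Lemma 2.3, and discard the cells. Finally let $\eta\to0$. □

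Lemma 2.3 with the single vector $e_1=n^{-1/2}(1,\dots,1)$ also gives the parametric case.

**Corollary 2.5** *Let $\sigma\in\mathcal S_\epsilon$ and $R\le\epsilon\sqrt n/2$. The experiments $(\sigma+u/\sqrt n)^{\otimes n}$ and $\Phi_\sigma(u)$, with $u\in\mathsf H$ and $|u|\le R$, have distance at most $C(R+R^2)/\sqrt n$.*

**Proof of Theorem 1.1:** We may assume that $\gamma$ is below a small constant. Let $j_0$ be minimal with $2^{-j_0\alpha}\le\gamma$, so that $2^{j_0}\le2\gamma^{-1/\alpha}$. Partition the indices according to the dyadic interval of length $2^{-j}$, closed on the right, that contains $i/n$. Each nonempty block has at least $n2^{-j-1}$ elements. Let $Q_j$ be the projection that averages over these blocks.

Let $\sigma_i$ be the value of $\rho_0$ at the last design point of the level $j_0$ block containing $i$. Put $f_i=\rho(i/n)-\sigma_i$. Take $\Pi_0=Q_{j_0}$ and $\Pi_j=Q_{j_0+j}-Q_{j_0+j-1}$, stopping when the blocks are singletons. The ranges have adapted bases. Since $\sigma_i$ is constant on the blocks, the Hölder condition gives
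$$\|r_j\|_\infty\le C\gamma2^{-j\alpha},\qquad \kappa_j^2\le 2^{j_0+j+1}/n\qquad(j\ge0).$$
The bound of Theorem 2.4 is thus at most
$$C\sum_{j\ge0}\Big(\gamma^{1-1/(2\alpha)}2^{-j(\alpha-1/2)}+\sqrt n\,\gamma^22^{-2j\alpha}\Big),$$
which has the asserted order.

A known displacement turns $f_i$ into $\rho(i/n)-\rho_0(i/n)$. This matrix and $\sigma_i-\rho_0(i/n)$ are both $O(\gamma)$. By Lemma 2.2(ii) and (iii), passing between the references $\sigma_i$ and $\rho_0(i/n)$ therefore costs at most $C\sqrt n\,\gamma^2$ in either direction. □

**Remark 2.6** Only values at the design points were used. Theorem 1.1 thus holds for sequences of states, and of centers, satisfying $|\rho_i-\rho_{i'}|\le M(|i-i'|/n)^\alpha$.

## 3 Globalization of the results

We use a preliminary estimator, as in [9, 13]. The new difficulty is that the systems measured for this purpose are used up.

**Lemma 3.1** *There is an estimator $\hat\rho$ in $P_n$, with values in $\Sigma_\epsilon$, such that for large $n$*
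$$\sup_{\rho\in\Sigma_\epsilon}\mathbb P_\rho\Big(\sup_s|\hat\rho(s)-\rho(s)|>\gamma_n\Big)\le\frac1n,\qquad \gamma_n:=C\Big(\frac{\log n}{m}\Big)^{\alpha/(2\alpha+1)} .$$

**Proof:** By informational completeness, a bounded matrix valued function of a single outcome is unbiased for the measured state. Put $h=(\log n/m)^{1/(2\alpha+1)}$ and average these matrices over consecutive blocks of $\lceil mh\rceil$ pilot points, dropping an incomplete last block.

The expectation of a block average is within $Ch^\alpha$ of the value of $\rho$ at the centroid of the block. For $\alpha>1$ this holds because the linear Taylor term cancels. By Hoeffding's inequality, with probability at least $1-1/n$ all averages are within $C(\log n/(mh))^{1/2}$ of their expectations.

Interpolate linearly between the centroids and extrapolate linearly at the two ends. On the above event the resulting curve has uniform error $O(h^\alpha)$. Let $\hat\rho$ be a nearest element of the compact set $\Sigma_\epsilon$. This at most doubles the error. □

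**Proof of Theorem 1.2:** The choice of $\beta$ ensures $\sqrt n\,\gamma_n^2\to0$. For (a), retain the pilot outcomes and apply the channels of Theorem 1.1, with exponent $\min(\alpha,1)$, center $\hat\rho$ and radius $\gamma_n$. The exceptional event in Lemma 3.1 contributes at most $2/n$.

For (b), part (a) already gives $\delta(F_n,E_n)\to0$. In the other direction, obtain the pilot by measuring the sites $\ell,2\ell,\dots,m\ell$ of $E_n$. The other sites are unaffected. Numbered consecutively, they satisfy the condition of Remark 2.6 with exponent one and constant $2M$. They can therefore be converted, with error $o(1)$, into cells with signals
$$w_i=\rho(i/n)-\hat\rho(i/n).$$
We may assume $\|w\|_\infty\le\gamma_n$. It remains to supply the $m$ missing cells.

Group each missing cell with its $\ell-1$ predecessors, and pass to a common reference within each group. By Lemma 2.2, this change and its later reversal cost $O(\sqrt n\,\gamma_n\ell/n)=o(1)$ in total. Insert a zero-mean cell at each missing position.

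In a given group, write the desired signal as $\bar w\mathbf 1+e$, where $\bar w$ is its last entry. Then $e_\ell=0$ and $\|e\|_\infty\le2M\ell/n$. The available signal is $\bar w\mathbf 1'+e$, where $\mathbf 1'=(1,\dots,1,0)$. Apply the plane rotation $O$ that takes $\mathbf 1'/\sqrt{\ell-1}$ to $\mathbf 1/\sqrt\ell$. Since $\|O-I\|\le2\ell^{-1/2}$,
$$\|O(\bar w\mathbf 1'+e)-(\bar w\mathbf 1+e)\|_2\le\gamma_n\ell^{-1/2}+4M\ell/n .$$
The squares of these errors sum to $O(n\gamma_n^2/\ell^2+\ell/n)$. This tends to zero because $\ell\asymp n^{1/4}$. Lemma 2.2(ii) completes the proof. □

## 4 Proofs of Lemma 2.3 and Theorem 1.3

### 4.1 Exchange of signal between sites and cells

We build an evolution under which the signal rotates from the sites into the cells. The oscillators are coupled to the sites by a resonant exchange interaction, familiar from interfaces between atoms and light [8]. A coupling to a field was used for parametric estimation in [6]. The classical variables are driven by weak measurements of the type in [4], and act back on the sites by random replacement. These parts are balanced so that the state without signal is exactly stationary.

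**Step 1: one site and one cell.** Suppose they have the common reference $\sigma$. Put $X_\mu=\sigma^{-1}x_\mu$. These matrices are Hermitian and commute with $\sigma$. For $p_a>p_b$ put $J_{ab}=|a\rangle\langle b|$. Define
$$\mathcal K\omega=\sum_{p_a>p_b}\frac{[J_{ab}\otimes A_{ab}^*-J_{ab}^*\otimes A_{ab},\,\omega]}{\sqrt{p_a-p_b}}-\frac12\sum_\mu\frac{\partial}{\partial z_\mu}(X_\mu\omega+\omega X_\mu)-z\otimes\operatorname{tr}_{\rm site}\omega .$$
In the last term $z=\sum z_\mu x_\mu$ is regarded as a matrix at the site. We claim that, with $\Phi=\Phi_\sigma(v)$,
$$\mathcal K\big((\sigma+u)\otimes\Phi\big)=\big(-v+Q(v,u)\big)\otimes\Phi+\sum_\nu R_\nu(u)\otimes\xi_\nu\Phi ,\tag{4.1}$$
where $Q$ is real-bilinear, each $R_\nu$ is real-linear, their norms are at most $C$, and
$$\operatorname{tr}Q(v,u)=0,\qquad \operatorname{tr}R_\nu(u)=c_\nu(u).\tag{4.2}$$

To check this, put $\rho=\sigma+u$ and consider one pair $(a,b)$. Write $J=J_{ab}$, $s=p_a-p_b$, $q=p_b/p_a$ and $\zeta=v_{ba}/\sqrt s$. Substituting $A=\zeta+\tilde A$ and using (2.1), its contribution becomes
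$$s^{-1/2}\Big([\bar\zeta J-\zeta J^*,\rho]\otimes\tau+(J\rho-q\rho J)\otimes\tilde A^*\tau-(J^*\rho-q^{-1}\rho J^*)\otimes\tilde A\tau\Big).$$
Now $J\sigma=p_bJ$ and $\sigma J=p_aJ$. The coefficient of $\tau$ is therefore
$$-(v_{ab}J+v_{ba}J^*)+s^{-1}[v_{ab}J-v_{ba}J^*,u].$$
In the other two coefficients $\sigma$ cancels, so that $\rho$ can be replaced by $u$. Their traces are $s^{-1/2}(1-q)u_{ba}$ and $s^{-1/2}(q^{-1}-1)u_{ab}$. By (2.1), these are the corresponding $c_\nu(u)$.

Since $X_\mu\sigma=x_\mu$, the last two terms of $\mathcal K$ contribute
$$-v^c\otimes\Phi+\tfrac12\sum_\mu(X_\mu u+uX_\mu)\otimes\tilde z_\mu\Phi .$$
Here $\operatorname{tr}(X_\mu u)=\langle x_\mu,u^c\rangle_\sigma$, again as required. This proves (4.1) and (4.2).

**Step 2: channels.** The map $\mathcal K$ need not generate channels, so we add a small amount of dissipation. Return to $n$ sites and $D$ cells. Let $z_k$ be the classical variable of cell $k$, and put
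$$S_{k\mu}=\sum_ie_k(i)X_\mu^{(i)},\qquad Z_i=\sum_ke_k(i)z_k,\qquad \lambda_i=|Z_i|/\epsilon .$$
By adaptedness, each sum involves a single reference state. We use the following semigroups of channels, with time parameter $h$.

1. For each $i,k$ with $e_k(i)\neq0$ and each pair $(a,b)$, conjugate by
$$\exp\Big(h\,e_k(i)(p_a-p_b)^{-1/2}\big(J_{ab}^{(i)}A_{k,ab}^*-J_{ab}^{(i)*}A_{k,ab}\big)\Big).$$
The exponent is a direct sum of finite anti-Hermitian blocks, so this operator is unitary.

2. For each $k,\mu$, measure $S=S_{k\mu}$ with the Kraus operators
$$(2\pi\kappa h)^{-1/4}\exp\big(-(y-hS)^2/(4\kappa h)\big),\qquad y\in\mathbb R,$$
and add $y$ to $z_{k\mu}$. The block of $\omega$ between eigenvalues $s,s'$ of $S$ is thereby multiplied by $e^{-h(s-s')^2/(8\kappa)}$ and convolved with $N(h(s+s')/2,\kappa h)$. With $\partial=\partial/\partial z_{k\mu}$, the generator is
$$-\tfrac12\partial(S\omega+\omega S)+\tfrac\kappa2\partial^2\omega-\tfrac1{8\kappa}[S,[S,\omega]].$$

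3. Multiply all classical variables by $e^{-\kappa h/2}$. The generator is $\frac\kappa2\operatorname{div}(z\omega)$.

4. Given $z$, replace site $i$ at rate $\lambda_i$ by the state $\sigma_i-Z_i/\lambda_i$, doing nothing if $Z_i=0$. This is a state because $\sigma_i\ge\epsilon I$ and $\operatorname{tr}Z_i=0$. The generator is $(\lambda_i\sigma_i-Z_i)\otimes\operatorname{tr}_i\omega-\lambda_i\omega$.

Let $\mathcal K^{(i,k)}$ denote $\mathcal K$ acting on site $i$ and cell $k$. The sum of all the generators is
$$\mathcal L=\sum_{i,k}e_k(i)\mathcal K^{(i,k)}+\mathcal D_1+\mathcal D_2+\mathcal D_3,$$
where
$$\mathcal D_1\omega=\frac\kappa2\operatorname{div}(\nabla\omega+z\omega),\qquad \mathcal D_2\omega=-\frac1{8\kappa}\sum_{k,\mu}[S_{k\mu},[S_{k\mu},\omega]],$$
$$\mathcal D_3\omega=\sum_i\lambda_i(\sigma_i\otimes\operatorname{tr}_i\omega-\omega).$$

Let $T_h$ be the composition of these finitely many channels, in any fixed order. Uniformly over compact sets of $(u,v)$ for which $\omega(u,v)$ is a state,
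$$\|T_h\omega(u,v)-\omega(u,v)-h\mathcal L\omega(u,v)\|_1=o(h).\tag{4.3}$$
To see this, note that each of the semigroups $U_h$ above is strongly continuous and contractive. Gaussian states have all moments and smooth classical densities. Hence $\omega(u,v)$ lies in the domain of the generator $L$ of $U_h$, and $L\omega(u,v)$ is continuous in $(u,v)$. It follows that
$$U_h\omega-\omega-hL\omega=\int_0^h(U_t-I)L\omega\,dt=o(h)$$
uniformly on compact sets. Composing these expansions and using strong continuity once more gives (4.3).

**Step 3: the residual.** Let $\|u\|_\infty\le\epsilon/2$ and $\omega=\omega(u,v)$, and put $g_i=\sum_ke_k(i)v_k$. Denote by $\dot\omega$ the derivative of $\omega(u,v)$ in the direction $(-g,\hat u)$. We show that
$$\|\mathcal L\omega-\dot\omega\|_1\le C\big(\kappa\|u\|_2+\kappa\|v\|_2+\|u\|_4^2+\|g\|_4^2\big).\tag{4.4}$$

Write $\omega[x]_i$ for $\omega$ with its factor $\rho_i=\sigma_i+u_i$ replaced by the matrix $x$. If $\operatorname{tr}x=0$, then $\omega[x]_i=Y\omega$ for the centered operator $Y=x\rho_i^{-1}$. Moreover $\|Y\|_{\rho_i}\le C|x|$, because $\rho_i\ge\epsilon I/2$. Thus Fact 2.1 applies to such terms.

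By (4.1) and (2.2),
$$\sum_{i,k}e_k(i)\mathcal K^{(i,k)}\omega-\dot\omega=\sum_i\omega[Q(g_i,u_i)]_i+\sum_{i,k,\nu}e_k(i)\,\xi_{k\nu}\,\omega\big[R_\nu(u_i)-c_\nu(u_i)\rho_i\big]_i ,$$
where $Q,R_\nu,c_\nu$ refer to $\sigma_i$. All the inserted matrices are traceless by (4.2). Fact 2.1 bounds the trace norm by
$$C\Big(\sum_i\big(|g_i|^2+\Pi_{ii}\big)|u_i|^2\Big)^{1/2}\le C\big(\|g\|_4\|u\|_4+\kappa\|u\|_2\big).\tag{4.5}$$

Next, $\mathcal D_1\omega=-\frac\kappa2\sum_k\langle v_k^c,z_k-v_k^c\rangle\,\omega$, which has norm at most $C\kappa\|v\|_2$.

For $\mathcal D_2$ we have
$$\mathcal D_2\omega=-\frac1{8\kappa}\sum_{i,i'}\Pi_{ii'}\sum_\mu[X_\mu^{(i)},[X_\mu^{(i')},\omega]],$$
and $[X_\mu,\rho_i]=[X_\mu,u_i]$ is traceless. Separating $i=i'$ from $i\ne i'$, Fact 2.1 gives
$$\|\mathcal D_2\omega\|_1\le\frac C\kappa\Big(\sum_i\Pi_{ii}^2|u_i|^2+\sum_{i\ne i'}\Pi_{ii'}^2|u_i|^2|u_{i'}|^2\Big)^{1/2}\le C\big(\kappa\|u\|_2+\|u\|_4^2\big).$$
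The last step uses $2|u_i|^2|u_{i'}|^2\le|u_i|^4+|u_{i'}|^4$ and $\sum_{i'}\Pi_{ii'}^2=\Pi_{ii}\le\kappa^2$.

Finally, $\mathcal D_3\omega=-\sum_i\lambda_i\,\omega[u_i]_i$. Apply Fact 2.1 for fixed $z$, and then Jensen's inequality. Since $\mathbb E\lambda_i^2\le C(|g_i|^2+\Pi_{ii})$, the result is again bounded by (4.5). This proves (4.4).

**Step 4: integration.** For $|t|\le\pi/2$ put
$$u(t)=f-\Pi f+(\cos t)\Pi f,\qquad v(t)=(\sin t)\hat f .$$
Then $g=(\sin t)\Pi f$, $u'=-g$ and $v'=\hat u$. Thus $\omega_t=\omega(u(t),v(t))$ has derivative $\dot\omega$. Also $u(t)$ is a convex combination of $f$ and $f-\Pi f$, so $\|u(t)\|_\infty\le\epsilon/2$. Along the path, (4.4) is at most
$$b=C\big(\kappa\|f\|_2+\|f\|_4^2+\|f-\Pi f\|_4^2\big).$$
By (4.3), $\|T_h\omega_t-\omega_{t+h}\|_1\le hb+o(h)$, uniformly in $t$ and in the compact set of admissible $f$. Take $h=\pi/(2N)$ and $T=T_h^N$. Telescoping gives
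$$\|T\omega_t-\omega_{t+\pi/2}\|_1\le\pi b/2+o(1),\qquad t\in\{-\pi/2,0\},$$
as $N\to\infty$ with $n$ fixed. These are the two estimates of Lemma 2.3. □

### 4.2 Necessity of the smoothness condition

**Proof of Theorem 1.3(a):** We adapt the argument of Brown and Zhang [2]. Let $\rho_0\equiv\sigma$, and let $x=\operatorname{diag}(1,-1,0,\dots,0)$ in the eigenbasis of $\sigma$. For $\theta\in\{-1,1\}^n$ put
$$\rho(0)=\sigma,\qquad \rho(i/n)=\sigma+h\theta_ix,\qquad h=cn^{-1/2},$$
and interpolate linearly. For small fixed $c>0$ these curves lie in the parameter set. Both subexperiments reduce to classical ones: the site states are diagonal, and the oscillator states do not depend on $\theta$.

Let $W$ take the value $x_{aa}/p_a$ with probability $p_a$. Let $W'$ be centered normal with the same variance, and put $t=\max|W|$. Give the $\theta_i$ independent priors with $\mathbb P(\theta_i=1)=(1+th)/2$. The Bayes probabilities of misclassifying one sign in the two experiments are
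$$\tfrac12-\tfrac h2\,\mathbb E|t+W|\qquad\text{and}\qquad\tfrac12-\tfrac h2\,\mathbb E|t+W'|+o(h).$$

Let the loss be one if more than $n/2$ signs are wrong, and zero otherwise. The signs are independent under the posterior, so the coordinatewise Bayes rule is optimal. Its number of errors is binomial. With $Z$ standard normal, the Bayes risks therefore tend to $\mathbb P(Z>c\,\mathbb E|t+W|)$ and $\mathbb P(Z>c\,\mathbb E|t+W'|)$. These limits differ, because $\mathbb E|t+W|=t<\mathbb E|t+W'|$. □

### 4.3 The obstruction to a global Gaussian shift

The idea is that the Le Cam distance detects an area form on the parameter space. For a Gaussian shift this form integrates to zero over every closed surface. On a sphere of states it does not, just as for Berry's curvature [17]. We detect the form by a truncated, nonsymmetric variant of a monotone metric [15].

**Proof of Theorem 1.3(b):** For a state $\omega$ put $[Y]_\omega^2=\operatorname{tr}\omega(Y^*Y+2YY^*)$. For a trace class $X$, not necessarily Hermitian, define
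$$N_K(\omega;X)=\sup\{|\operatorname{tr}Y^*X|:\ \|Y\|_{\rm op}\le K,\ [Y]_\omega\le1\}.$$
By the Schwarz inequality for unital completely positive maps, $N_K(T\omega;TX)\le N_K(\omega;X)$ for every channel $T$. Moreover $N_K$ is $K$-Lipschitz in $X$, and rescaling $Y$ shows that
$$N_K(\omega';X)\le(1+3K^2\|\omega-\omega'\|_1)^{1/2}N_K(\omega;X).$$
For three states set
$$\chi=N_K(\omega_0;X_+)^2-N_K(\omega_0;X_-)^2,\qquad X_\pm=(\omega_1-\omega_0)\pm \mathrm i(\omega_2-\omega_0).$$
Applying the three properties to channels in both directions, we see that corresponding triples in two experiments satisfy
$$|\chi^E-\chi^G|\le C_K\,\Delta(E,G).\tag{4.6}$$

If $X=B\omega+2\omega B$, put $N(X)=[B]_\omega$. Then $\operatorname{tr}Y^*X$ is the inner product of $Y$ and $B$ for the norm $[\cdot]_\omega$. Suppose the real and imaginary parts of $B$ have fourth moments at most $CN(X)^4$. Truncating both parts of $B/N(X)$ at $\pm K/2$ changes it by at most $C/K$ in this norm. Consequently
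$$(1-C/K)N(X)\le N_K(\omega;X)\le N(X).\tag{4.7}$$
As $N^2$ is a Hermitian form,
$$\Omega(X,X')=N(X+\mathrm iX')^2-N(X-\mathrm iX')^2$$
is real-bilinear and antisymmetric.

*The product experiment.* Choose $\sigma\in\mathcal S_\epsilon$ with eigenvalues $p_a>p_b$. Its orbit under unitaries acting on the span of $|a\rangle,|b\rangle$ is a two-dimensional sphere $\mathbb S\subset\mathcal S_\epsilon$. With $J=J_{ab}$, the tangent plane at $\sigma$ is spanned by $J+J^*$ and $\mathrm i(J^*-J)$. On this pair
$$\Omega_\sigma=\frac4{p_b+2p_a}-\frac4{p_a+2p_b}\ne0 .$$
By unitary invariance, $\Omega$ is a nonzero constant multiple of the area form on $\mathbb S$.

Fix a large $K$ and put $\eta=K^{-2}$. Triangulate $\mathbb S$ coherently by $O(n/\eta^2)$ triangles $(\rho_0,\rho_1,\rho_2)$, with diameters at most $\eta/\sqrt n$ and angles bounded below. Then
$$\sum_{\rm triangles}\Omega_{\rho_0}(\rho_1-\rho_0,\rho_2-\rho_0)\longrightarrow a_0:=2\int_{\mathbb S}\Omega\ne0.\tag{4.8}$$

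Expand $\rho_l^{\otimes n}-\rho_0^{\otimes n}$ in powers of $\rho_l-\rho_0$. By Fact 2.1, the linear term has trace norm $O(\eta)$ and the remainder has trace norm $O(\eta^2)$. For a complex combination of the linear terms, $B$ is a sum of $n$ copies of a centered one-site matrix. Hence $N^2$ is $n$ times its one-site value, and the fourth moment condition holds. From (4.7),
$$\chi^E=n\,\Omega_{\rho_0}(\rho_1-\rho_0,\rho_2-\rho_0)+O(\eta^2/K+K\eta^3).\tag{4.9}$$

*The Gaussian experiment.* All constants below are independent of the number of Gaussian factors and of their ratios $q$. By (2.1), a derivative $\partial_w\Psi(v)$ is a linear combination of terms $\tilde z\Psi$, $\tilde A^*\Psi$ and $\Psi\tilde A$. These equal $B\Psi+2\Psi B$ for
$$B=\tilde z/3,\qquad B=\tilde A^*/(1+2q),\qquad B=\tilde A/(2+q),$$
respectively. Thus $B$ is always linear in the centered fields. Its real and imaginary parts are normally distributed, so (4.7) applies. The quantities
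$$N(w):=N(\partial_w\Psi(v)),\qquad \Omega_n(w,w'):=\Omega(\partial_w\Psi(v),\partial_{w'}\Psi(v))$$
do not depend on $v$.

Differentiating again, and noting that $\partial_wB$ is a scalar, gives
$$\partial_w^2\Psi=B^2\Psi+4B\Psi B+4\Psi B^2+c\Psi .$$
The first three terms have trace norm $O(N(w)^2)$ by the Gaussian moment formulas. So does the last, since the total trace is zero.

We may assume $\Delta(E_n,G_n)\le\eta$, since otherwise the required lower bound already holds for that $n$. The states $\Psi(v_0),\Psi(v_1),\Psi(v_2)$ of any triangle are then within $O(\eta)$ of each other. For $w=v_l-v_0$, the observable $B+B^*$ is normal under both $\Psi(v_0)$ and $\Psi(v_l)$. Its common variance is at most $2N(w)^2$, and its means differ by $2N(w)^2$. For small $\eta$ this forces $N(w)=O(\eta)$. Taylor's formula and (4.7) now give
$$\chi^G=\Omega_n(v_1-v_0,v_2-v_0)+O(\eta^2/K+K\eta^3).\tag{4.10}$$

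The main term in (4.10) equals $\Omega_n(v_0,v_1)+\Omega_n(v_1,v_2)+\Omega_n(v_2,v_0)$. Its sum over the triangulation vanishes, because every edge occurs once in each direction. Sum (4.6), (4.9) and (4.10), divide by $n$, and use (4.8) and $\eta=K^{-2}$. We obtain
$$|a_0|\le C/K+C_K'\,\Delta(E_n,G_n)+o(1).$$
Choosing $K>2C/|a_0|$ proves the assertion. □

## References

[1] Brown, L. D. and Low, M. G. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.*, 24:2384–2398, 1996

[2] Brown, L. D. and Zhang, C.-H. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 26:279–287, 1998

[3] Butucea, C., Guţă, M. and Nussbaum, M. Local asymptotic equivalence of pure states ensembles and quantum Gaussian white noise. *Ann. Statist.*, 46:3676–3706, 2018

[4] Caves, C. M. and Milburn, G. J. Quantum-mechanical model for continuous position measurements. *Phys. Rev. A*, 36:5543–5555, 1987

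[5] Grama, I. and Nussbaum, M. Asymptotic equivalence for nonparametric regression. *Math. Meth. Statist.*, 11:1–36, 2002

[6] Guţă, M., Janssens, B. and Kahn, J. Optimal estimation of qubit states with continuous time measurements. *Comm. Math. Phys.*, 277:127–160, 2008

[7] Guţă, M. and Kahn, J. Local asymptotic normality for qubit states. *Phys. Rev. A*, 73:052108, 2006

[8] Hammerer, K., Sørensen, A. S. and Polzik, E. S. Quantum interface between light and atomic ensembles. *Rev. Mod. Phys.*, 82:1041–1093, 2010

[9] Jähnisch, M. and Nussbaum, M. Asymptotic equivalence for a model of independent non identically distributed observations. *Statist. Decisions*, 21:197–218, 2003

[10] Kahn, J. and Guţă, M. Local asymptotic normality for finite dimensional quantum systems. *Comm. Math. Phys.*, 289:597–652, 2009

[11] Komlós, J., Major, P. and Tusnády, G. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 32:111–131, 1975

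[12] Lahiry, S. and Nussbaum, M. Minimax estimation of low-rank quantum states and their linear functionals. *Bernoulli*, 30:610–635, 2024

[13] Nussbaum, M. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 24:2399–2430, 1996

[14] Nussbaum, M. and Szkoła, A. Asymptotic inference in a stationary quantum time series. arXiv:2512.01026, 2025

[15] Petz, D. Monotone metrics on matrix spaces. *Linear Algebra Appl.*, 244:81–96, 1996

[16] Ray, K. and Schmidt-Hieber, J. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.*, 1:101–170, 2018

[17] Simon, B. Holonomy, the quantum adiabatic theorem, and Berry's phase. *Phys. Rev. Lett.*, 51:2167–2170, 1983

[18] Weedbrook, C., Pirandola, S., García-Patrón, R., Cerf, N. J., Ralph, T. C., Shapiro, J. H. and Lloyd, S. Gaussian quantum information. *Rev. Mod. Phys.*, 84:621–669, 2012
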